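# The price of avoiding square roots in randomized algorithms for Generalized Hermitian Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized solvers for $Ax=\lambda Bx$ commonly use only the products $Ax$, $Bx$ and $B^{-1}x$, so that no square root of $B$ is needed. Their error bounds deteriorate with the condition number $\kappa$ of $B$. We prove that every algorithm of this kind must deteriorate, and we determine by how much. Given $m$ products with $B^{\pm1}$, approximating the dominant eigenmodes of a large $n\times n$ pencil takes as many products with $A$, leading constant included, as an ordinary eigenvalue problem of dimension $n\max\{1,\sqrt\kappa/m^2\}$. A new choice of test vectors attains this optimum. It also lowers the error factor of a single pass from $\kappa^{1/2}$ to the optimal $\kappa^{1/4}$. We find the total number of products, up to constants, in every dimension and for every square-summable rate of eigenvalue decay. No rate of decay gives a cost independent of $\kappa$. Finally, estimating $\operatorname{tr}(B^{-1}A)$ within a factor of two takes $O(1)$ products with a square root, but polynomially many in $\kappa$ without one.

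## 1. Introduction

This paper is about the cost of computing the dominant eigenmodes of the Generalized Hermitian Eigenvalue Problem (GHEP)

$$Ax=\lambda Bx, \tag{1}$$

where $A$ is positive semidefinite and $B$ is positive definite, both of order $n$. We call any $S$ with $B=S^TS$ a square root of $B$. If one is available, (1) becomes an ordinary eigenvalue problem for $S^{-T}AS^{-1}$. Randomized methods [2, 3] then have guarantees that depend on the eigenvalues alone.

Saibaba, Lee and Kitanidis [1] gave randomized algorithms that need only $Ax$, $Bx$ and $B^{-1}x$, and these are now routine in Bayesian inverse problems [4]. Their error bound involves $\|B^{-1}\|_2^{1/2}$ and certain generalized singular values. The later bound of Saibaba, Hart and van Bloemen Waanders [5] is in terms of the eigenvalues, but it carries a factor $\kappa^{1/2}$, where $\kappa$ is the condition number of $B$. The factor can be reduced with a factored preconditioner [5]. It can also be removed by approximating a square root, at a cost of order $\kappa^{1/4}$ products per vector [6]. Could a better algorithm avoid the square root at no cost?

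We show that it could not. Our main result, Theorem 1, gives the sharp tradeoff between products with $A$ and products with $B^{\pm1}$, over all adaptive randomized algorithms. Theorem 2 gives the total cost up to constants in every dimension. For large $\kappa$ this cost is $\Omega(n)$, even for one eigenvector, against $O(\log n)$ with a square root. Theorems 3 and 4 show that a price is paid even when the output is a single number. Theorem 5 treats rapidly decaying eigenvalues, the setting for which the algorithms of [1] were designed.

The main observation is that a Laurent polynomial $f$ of low degree cannot make $\sqrt b\,f(b)$ large in the middle of the spectrum of $B$ without making it much larger elsewhere. Eigenvectors placed in the middle are therefore nearly invisible in the $B$-norm. Hiding eigenvalues takes more, because $B^{-1}A$ is symmetric whenever $A$ and $B$ commute. For that purpose we construct noncommuting $2\times2$ pencils whose random fluctuations mask a whole eigenspace.

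Lower bounds are known for the eigenvectors and low-rank approximation of a single matrix [7, 8, 9], and for Gaussian sampling from products with a precision matrix [10, 11]. We know of none that involves $\kappa$ when $B^{-1}x$ is available. We borrow several tools from this literature. The random rotation argument is due to Chewi et al. [10], and our form of it is close to Shamir's [13]. Polynomial duality is combined with a comparison of Wishart laws in [10, 12]. Determinant potentials appear in [7]. Conditioning a Wishart matrix on products is due to Braverman et al. [14], and we extend it to solves.

## 2. Algorithms

All matrices are real. Put $C=B^{-1}A$ and $M=B^{-1/2}AB^{-1/2}$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. We use the norms $\|x\|_B=(x^TBx)^{1/2}$ and $\|X\|_B=\|B^{1/2}XB^{-1/2}\|_2$. We assume that the spectrum of $B$ lies in a known interval with endpoint ratio $\kappa$. After scaling both matrices,

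$$\rho^{-1}I\preceq B\preceq\rho I,\qquad \rho=\sqrt\kappa. \tag{2}$$

The letters $c$ and $K$ denote positive absolute constants that may change from line to line. We write $\mathcal T_d$ for the Chebyshev polynomial of degree $d$.

An *algorithm* may choose each product as any measurable function of the earlier replies and a random seed. Arithmetic is exact and free. The algorithm makes at most $T$ products, of which at most $q\le T$ are with $A$ and at most $m$ are with $B$ or $B^{-1}$. A *round* is a batch of products chosen before any of its replies is seen. A *pass* is a round that contains products with $A$. An algorithm *solves* a task if it succeeds with probability at least $2/3$ on every pencil satisfying (2).

The central step in [1] is the following *range problem*. Given $1\le k\le n/2$ and $\alpha>1$, return a subspace of dimension at most $q+k$ whose $B$-orthogonal projector $P_B$ satisfies

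$$\|(I-P_B)C\|_B\le\alpha\lambda_{k+1}. \tag{3}$$

Its cost will be expressed through

$$n_{\rm eff}(t)=n\max\{1,\sqrt\kappa/t^2\},\qquad \gamma(x)=\big(\sqrt x+\sqrt{x-1}\big)^2 .$$

Note that $\mathcal T_d(2x-1)=\frac12(\gamma(x)^d+\gamma(x)^{-d})$ for $x\ge1$.

### 2.1. Balanced test vectors

Let $R=\kappa^{1/4}+\kappa^{-1/4}$ and $y(b)=b^{1/2}+b^{-1/2}$, so that $y$ maps $[\rho^{-1},\rho]$ onto $[2,R]$. For an integer $L\ge1$, define

$$f_L(b)=b^{-1/2}\int_0^{y(b)/R}\frac{1-\mathcal T_L(1-2v^2)}{2v^2}\,dv .$$

The integral is an odd polynomial in $y$ of degree $2L-1$. Hence $f_L$ is a combination of $b^{-L},\dots,b^{L-1}$, and applying $f_L(B)$ takes $2L-1$ products. In particular, $f_1(B)$ is a multiple of $I+B^{-1}$.

**Proposition 1.** *The matrix $\Phi=B^{1/2}f_L(B)$ is positive definite, with condition number $\chi\le5\max\{1,\kappa^{1/4}/L\}$.*

*Proof.* At $v=\sin t$ the integrand is $\sin^2(Lt)/\sin^2t$. It lies between $0$ and $\min\{L^2,v^{-2}\}$, and it is at least $4L^2/\pi^2$ for $v\le1/L$. So the integral lies between $(4L^2/\pi^2)\min\{2/R,1/L\}$ and $2L$. Now use $R\le2\kappa^{1/4}$. ∎

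### 2.2. Approximating the range of $C$

> **Algorithm 1. Balanced randomized range finder for the GHEP**
>
> **Require:** rank $k$, oversampling $p\ge0$ with $\ell=k+p\le n$, degree $L\ge1$, number of passes $d\ge1$.
> 1. Draw a standard Gaussian matrix $G\in\mathbb R^{n\times\ell}$ and form $\Omega=f_L(B)G$.
> 2. Form $Y=[\Omega,\ C\Omega,\ \dots,\ C^d\Omega]$.
> 3. Compute a $B$-orthonormal basis $Q$ for the range of $Y$.
>
> **Return:** $Q$, with $P_B=QQ^TB$.

Step 2 is block Krylov iteration [3]. The new ingredient is step 1.

### 2.3. Summary of computational costs

Since $BC^j\Omega=AC^{j-1}\Omega$, step 3 needs only the additional products $B\Omega$. Algorithm 1 therefore has $q=\ell d$ and $m=\ell(2L+d)$. Table 1 collects the costs established below.

| Task | With a square root | Without a square root |
|---|---|---|
| Range problem, products with $A$ | $\sim\dfrac{k\log n}{2\log\gamma(\alpha)}$ | $\sim\dfrac{k\log n_{\rm eff}(m)}{2\log\gamma(\alpha)}$ |
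| Range problem, $\alpha=2$ | $O(k\log(n/k))$ | $\Theta(\min\{n,\,k\log(n\kappa/k)\})$ |
| Fixed $k$, algebraic decay | $O(1)$ | $\Theta(\log\kappa/\log\log\kappa)$ |
| Fixed $k$, exponential decay | $O(1)$ | $\Theta(\sqrt{\log\kappa})$ |
| Trace, $O(\log\kappa)$ rounds | $O(1)$ | $\sqrt\kappa$ up to logarithms |
| Trace, any number of rounds | $O(1)$ | $\Omega(\kappa^{1/7})$ and $O(\kappa^{1/5}\log\kappa)$ |

*Table 1. Worst-case costs, under the hypotheses of Theorems 1, 2, 4 and 5. Every row but the first counts all products.*

## 3. Convergence and lower bounds

Let $\Lambda_2=\operatorname{diag}(\lambda_{k+1},\dots,\lambda_n)$. The following bound is proved by the method of [2, 3].

**Proposition 2.** *Let $\theta\ge\lambda_{k+1}$, and let $\psi$ be a polynomial of degree at most $d$ with no zero in $(\theta,\infty)$. With probability at least $0.9$, Algorithm 1 gives $\|(I-P_B)C\|_B^2\le\theta^2+\eta^2$, where*

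$$\eta=K\chi\,\frac{\sqrt\ell}{p+1}\Big(\sqrt\ell\,\|\psi(\Lambda_2)\|_2+\|\psi(\Lambda_2)\|_F\Big)\sup_{x>\theta}\frac{x}{|\psi(x)|}.$$

*Proof.* The matrix $P=B^{1/2}P_BB^{-1/2}$ is an orthogonal projector, and the error equals $\|(I-P)M\|_2$. Let $U_1=[u_1,\dots,u_k]$ and $U_2$ hold the leading and trailing eigenvectors of $M$, and put $\Omega_i=U_i^T\Phi G$. If $\lambda_i>\theta$, the range of $P$ contains

$$\psi(M)\Phi G\,\Omega_1^\dagger e_i/\psi(\lambda_i)=u_i+U_2\psi(\Lambda_2)\Omega_2\Omega_1^\dagger e_i/\psi(\lambda_i).$$

Let $M_1$ be the part of $M$ with eigenvalues above $\theta$. Then

$$\|(I-P)M_1\|_2\le\|\psi(\Lambda_2)\Omega_2\|_2\,\|\Omega_1^\dagger\|_2\,\sup_{x>\theta}\frac{x}{|\psi(x)|},$$

and $\|(I-P)M\|_2^2\le\theta^2+\|(I-P)M_1\|_2^2$.

By [2, Proposition 10.1], the mean of $\|\psi(\Lambda_2)\Omega_2\|_2$ is at most $\|\Phi\|_2(\sqrt\ell\|\psi(\Lambda_2)\|_2+\|\psi(\Lambda_2)\|_F)$. Also $\Omega_1=(U_1^T\Phi^2U_1)^{1/2}G'$, where $G'$ is a standard Gaussian $k\times\ell$ matrix. With probability at least $0.95$ we have $\|G'^\dagger\|_2\le K\sqrt\ell/(p+1)$; see [2, Proposition A.3], the case $k=1$ being elementary. Markov's inequality and a union bound finish the proof. ∎

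Given a square root $S$, the choice $\Omega=S^{-1}G$ yields the same bound with $\chi=1$.

For $\beta\ge1$, take $\theta=\beta\lambda_{k+1}$ and $\psi(x)=\mathcal T_d(2x/\lambda_{k+1}-1)$, or $\psi(x)=x$ if $\lambda_{k+1}=0$. Since $x/\psi(x)$ is nonincreasing for $x>\theta$, we get

$$\|(I-P_B)C\|_B^2\le\beta^2\lambda_{k+1}^2\left(1+\frac{K\ell}{(p+1)^2}\,\frac{n_{\rm eff}(L)}{\gamma(\beta)^{2d}}\right). \tag{4}$$

The lower bounds need two tools. A Laurent polynomial of degree at most $L$ is a real combination of $b^{-L},\dots,b^L$. Put

$$\tau_L=\min\{1,\ \pi(2L+1)\kappa^{-1/4}\}.$$

**Proposition 3.** *For each of the following statements, there are $2L+1$ nodes $b_j\in[\rho^{-1},\rho]$ and real weights $z_j$ for which it holds.*

*(a) $\sum|z_j|\le\tau_L$, and $f(1)=\sum z_j\sqrt{b_j}\,f(b_j)$ for every Laurent polynomial $f$ of degree at most $L$.*

*(b) $\sum|z_j|\le\tau_L^2$, and $f(1)=\sum z_jf(b_j)$ for every such $f$ with $f(-1)=0$.*

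*Proof.* If $\tau_L=1$, evaluate at $b=1$. Otherwise let $\phi(b)=\sqrt b\,f(b)$ in case (a) and $\phi=f$ in case (b), and suppose $|\phi|\le1$ on $[\rho^{-1},\rho]$. We can write

$$\tfrac12\big(\phi(b)+\phi(1/b)\big)=P(y(b))$$

with a polynomial $P$ of degree at most $2L+1$. In case (a), $P$ is odd. In case (b), $P$ is even and $P(0)=0$, because $y^2=b+2+1/b$ vanishes at $b=-1$. Thus $P$ vanishes at $0$ to order at least $e=1$ or $e=2$, respectively. Moreover, $P(2)=f(1)$ and $|P(y)|\le1$ for $2\le|y|\le R$.

Let $\mu=\max_{|y|\le R}|P(y)|$. Bernstein's inequality, applied $e$ times to $P(R\sin t)$, gives $|P(R\sin t)|\le((2L+1)|t|)^e\mu$. Since $\arcsin(2/R)\le\pi/R$, we have $|P|\le\tau_L^e\mu$ on $[-2,2]$. As $\tau_L<1$, this forces $\mu\le1$. Hence $|f(1)|\le\tau_L^e$.

So $\phi\mapsto f(1)$ has norm at most $\tau_L^e$ on a space of dimension at most $2L+1$. The dual unit ball is the convex hull of the signed point evaluations. By Carathéodory's theorem, each of its boundary points is a convex combination of at most $2L+1$ of them. ∎

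The second tool adapts [10, 13] to pencils. A *random rotation* of $(A_0,B_0)$ is $(OA_0O^T,OB_0O^T)$, where $O$ is a Haar orthogonal matrix. The *submitted* vectors of an algorithm are the arguments of its products, followed by a basis of any subspace that it returns.

**Proposition 4.** *Run an algorithm that submits at most $N\le n/2$ vectors on a random rotation of $(A_0,B_0)$. The joint law of its transcript and the vectors $v=O^Tx$, for $x$ submitted, is reproduced by a process of the following kind. The process uses independent standard Gaussian vectors $g_1,\dots,g_N$ and an independent seed, and it builds a list of vectors.*

*(a) For each submitted vector, it appends the next $g_i$ and forms $v$ as a linear combination of the list. At the end of each round, it appends the replies $A_0v$, $B_0v$ or $B_0^{-1}v$.*

*(b) The coefficients and the transcript are functions of the seed and of the Euclidean inner products of the vectors listed so far. These functions do not depend on $(A_0,B_0)$.*

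*Proof.* Let $Z$ be the span of the list. We reveal $O$ only on $Z$. Given the past, $O$ is a uniformly random isometry from $Z^\perp$ to $(OZ)^\perp$, and each operation below preserves this property.

For a submitted $x$, choose a unit vector $e\perp OZ$ with $x\in OZ+\mathbb Re$. Then $O^Te$ is uniform on the sphere of $Z^\perp$. Realize it as the normalized projection of the next $g_i$ onto $Z^\perp$. For a reply, the image under $O$ of its component in $Z^\perp$ is a uniform vector of the same length in $(OZ)^\perp$. Draw this image from the seed. All the projections and lengths involved are determined by inner products of listed vectors. ∎

After $r$ rounds, of which $d$ are passes, every listed vector is thus a combination of vectors $w(A_0,B_0)g_i$. Here $w$ is a word in $A,B,B^{-1}$ of length at most $r$, with at most $d$ letters $A$.

We can now state the main result. The proof of part (ii) is in Appendix A.1.

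**Theorem 1.** *Consider the range problem (3).*

*(i) Let $1<\beta<\alpha$. Algorithm 1 with $p=0$ solves it, with $q=kd$ and $m=k(2L+d)$, as soon as*

$$\gamma(\beta)^{2d}\ge\frac{Kk}{\alpha^2/\beta^2-1}\;n_{\rm eff}(L).$$

*(ii) Suppose any algorithm solves it in $d$ passes, with $T\ge1$ and $n\ge K(q+1)(T+k)^2$. Then for every $\lambda>\alpha$,*

$$\gamma(\lambda)^{2\min\{d,\;q/k\}}\ge c\,\frac{1-\alpha^2/\lambda^2}{q+k}\;n_{\rm eff}(T).$$

*(iii) Fix $k$, $\alpha$ and $\varepsilon>0$. There is a $K_0$ such that, whenever $m\ge K_0\log(n\kappa)$ and $n\ge K_0m^2\log(n\kappa)$, the least possible number of products with $A$ is within a factor $1\pm\varepsilon$ of*

$$\frac{k\,\log\big(n\max\{1,\sqrt\kappa/m^2\}\big)}{2\log\gamma(\alpha)}. \tag{5}$$

*Proof of (i) and (iii).* Part (i) follows from (4). For the upper bound in (iii), take $L=\lfloor m/(4k)\rfloor$, take $\beta$ close to $\alpha$, and take the least $d$ allowed by (i). Then $kd\le m/2$ if $K_0$ is large.

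For the lower bound, suppose $q$ is at most (5). Then we may take $T=2m$, and (ii) applies. It gives

$$2(q/k)\log\gamma(\lambda)\ge\log n_{\rm eff}(m)-\log\log n_{\rm eff}(m)-O(1),$$

where $O(1)$ depends only on $k$, $\alpha$ and $\lambda$. Take $\lambda$ close to $\alpha$, and note that $n_{\rm eff}(m)\ge n$ is large when $K_0$ is large. ∎

Part (iii) also holds when exactly $k$ vectors must be returned (Appendix A.3). Some restriction on $m$ in terms of $n$ is necessary, since $n$ products reveal $B$.

The theorem also settles the case of one pass. With $\psi(x)=x$, Proposition 2 uses only the block $C\Omega$, as the range finder of [1] does. So replacing $G$ by $G+B^{-1}G$ there, with $p=k$, gives error $O(\sqrt{n/k}\,\kappa^{1/4})\lambda_{k+1}$. For bounded $k$ and $T$, part (ii) with $\lambda=2\alpha$ shows that no one-pass algorithm improves on the factor $\sqrt n\,\kappa^{1/4}$. Without the replacement, the factor $\kappa^{1/2}$ does occur: take $B=\operatorname{diag}(\rho^{-1},\rho)$, $C=\operatorname{diag}(\rho,1)$ and one test vector.

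A different construction removes the restriction on the dimension, at the cost of constant factors. It is analyzed in Appendix A.2.

**Proposition 5.** *Let $\kappa\ge16$ and $\lambda\ge2$, and let $s\ge K(T+k)$ be even. For every $n\ge k+s$ there is a random pencil of order $n$ with two properties.*

*(a) With probability at least $0.99$ it satisfies (2) and has $k$ eigenvalues equal to $\lambda$, another $s$ in $[0,9]$, and all others zero.*

*(b) If an algorithm with $T$ products returns a subspace of dimension at most $T+k$ such that $\|(I-P_B)C\|_B\le\lambda/2$ with probability at least $1/2$, then*

$$(T+k)\log\lambda\ge c\,k\log(\kappa s/k).$$

**Theorem 2.** *For all $1\le k\le n/2$, $\kappa\ge16$ and $\alpha\ge2$, the least total number of products that solves the range problem is, up to absolute constants,*

$$\min\Big\{n,\ k+\frac{k\log(n\kappa/k)}{\log\alpha}\Big\}.$$

*Proof.* For the upper bound, either read both matrices, or use (4) with $p=k$, $L=1$ and $\beta=\alpha/\sqrt2$.

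For the lower bound, we first show that $T\ge k/3$. Let $B=I$ and let $A$ be a uniformly random projector of rank $k$. The returned subspace must contain the range of $A$. The arguments and replies span an invariant subspace $Z$ of dimension at most $2T$, on which $A$ has rank at most $T$. If $3T<k$, then given the transcript, $A$ is a uniformly random nonzero projector on $Z^\perp$. The returned subspace has dimension at most $T+k<\dim Z^\perp$, so it almost surely fails.

Now let $s$ be the largest even integer not exceeding $n-k$. If $s<K(T+k)$, then $T\ge cn$. Otherwise apply Proposition 5 with $\lambda=18\alpha$, and use $T+k\le4T$. ∎

## 4. A posteriori estimates and spectral sums

An a posteriori estimate of $\|(I-P_B)C\|_B$ is a single number, and for $P_B=0$ it is an estimate of $\lambda_1$. Lower bounds for subspaces say nothing about such tasks. We therefore show that a whole eigenspace can be concealed. To *pad* a pencil is to add a direct summand $(0,I)$.

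**Proposition 6.** *Consider algorithms with $T\ge1$ products, $r$ rounds and $d$ passes. Let $\lambda\ge1$, and let $k,s$ be positive integers. Put $J=10r(2d+1)$, or $J=10r$ if $\lambda=1$. There is a pencil $(A_*,B_*)$ satisfying (2), of order at most $2s+22JT$, with two properties.*

*(a) Half of its eigenvalues are $0$. The others lie in $[0,1]$, and they equal $1$ if $\lambda=1$.*

*(b) For $\theta\in\{0,\lambda\}$, pad $(A_*\oplus\theta I_k,\ B_*\oplus I_k)$ to any order $n$ and rotate it randomly. The total variation distance between the two transcripts is at most*

$$\tau_{2r}^2\,\gamma(\lambda)^{2d}\sqrt{kT(k+T+1)/s}.$$

*Proof. Step 1: an identity for words.* For $x\in[0,1]$ and $b,b'\in[\rho^{-1},\rho]$, let

$$A=\frac x2\begin{pmatrix}b&\sqrt{bb'}\\ \sqrt{bb'}&b'\end{pmatrix},\qquad B=\begin{pmatrix}b&0\\0&b'\end{pmatrix},\qquad\Sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

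This pencil has eigenvalues $x$ and $0$. Let $w$ be a word of length at most $2r$ with at most $2d$ letters $A$. By induction on the length, the diagonal entries of $w(A,B)$ are Laurent polynomials in $b,b'$, and the off-diagonal entries are $\sqrt{bb'}$ times Laurent polynomials. Hence

$$\operatorname{tr}\big(\Sigma\,w(A,B)\big)=\sqrt{bb'}\,F(x,b,b'),$$

where $F$ is a Laurent polynomial in $b,b'$ and a polynomial of degree at most $2d$ in $x$. Averaging the choices $b'=b$ and $b'=1/b$ gives

$$f(x,b)=\tfrac12\big(b\,F(x,b,b)+F(x,b,1/b)\big).$$

For either choice, the entries of $A$ and $B^{\pm1}$ have Laurent degree at most one in $b$. So $f$ has Laurent degree at most $2r$ in $b$, and the formula shows that $f(x,-1)=0$. At $b=b'=1$, the matrices $A$ and $\Sigma$ have the same eigenvectors. Therefore $f(x,1)=w(x,1)-w(0,1)$, where $w$ is evaluated at scalars.

Apply Proposition 3(b) in the variable $b$. If $\lambda=1$, set $x=1$. Otherwise extrapolate to $x=\lambda$ from the $2d+1$ Chebyshev extreme points of $[0,1]$. The Lagrange weights have absolute sum $\mathcal T_{2d}(2\lambda-1)\le\gamma(\lambda)^{2d}$. We obtain at most $J$ pencils $(A_j,B_j)$ of the form above, and weights $z_j$, such that for all these words

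$$w(\lambda,1)-w(0,1)=\sum_jz_j\operatorname{tr}\big(\Sigma\,w(A_j,B_j)\big),\qquad\sum_j|z_j|\le\Gamma:=\tau_{2r}^2\gamma(\lambda)^{2d}. \tag{6}$$

Let $(A_*,B_*)$ be the direct sum of $n_j=\lceil s|z_j|/\Gamma\rceil+10T$ copies of each $(A_j,B_j)$. It has the stated order and eigenvalues.

*Step 2: the transcripts.* By Proposition 4, the transcript is a fixed function of a seed and the numbers $g_a^Twg_{a'}$, where $a,a'\le T$ and $w$ ranges over the words above. Let $H\in\mathbb R^{k\times T}$ hold the components of the $g_a$ in the summand $(\theta I_k,I_k)$. Apart from a padding term that does not depend on $\theta$,

$$g_a^Twg_{a'}=w(\theta,1)(H^TH)_{aa'}+\sum_j\sum_{i,i'=1}^2w(A_j,B_j)_{ii'}\,(W_j)_{(i,a),(i',a')}.$$

Here the $W_j$ are standard Wishart matrices of order $2T$ with $n_j$ degrees of freedom, independent of each other and of $H$. By (6), changing $\theta$ from $0$ to $\lambda$ has exactly the same effect as adding $\Delta_j=z_j\,\Sigma\otimes H^TH$ to each $W_j$. It remains to bound the distance between the laws of $(W_j)$ and $(W_j+\Delta_j)$, given $H$.

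*Step 3: translating a Wishart law.* Put $\nu=n_j-2T$. The density of $W_j$ is proportional to $(\det W)^{(\nu-1)/2}e^{-\operatorname{tr}W/2}$, and it is continuously differentiable when extended by zero. Its logarithmic derivative along the traceless matrix $\Delta_j$ is $\frac{\nu-1}2\operatorname{tr}(W^{-1}\Delta_j)$. By the first two moments of the inverse Wishart law [17], this has mean zero and variance

$$\frac{(\nu-1)\|\Delta_j\|_F^2}{2\nu(\nu-3)}\le\frac{\|\Delta_j\|_F^2}{n_j}.$$

Translating a density $h$ by $\Delta$ moves it by at most $\frac12\int|\partial_\Delta h|$ in total variation. By independence and Cauchy–Schwarz, the distance is therefore at most

$$\tfrac12\Big(\sum_j\|\Delta_j\|_F^2/n_j\Big)^{1/2}\le\Gamma\|H^TH\|_F/\sqrt s .$$

Finally, $\mathbb E\|H^TH\|_F^2=kT(k+T+1)$. ∎

**Theorem 3.** *Let $\alpha>1$, and consider the task of deciding whether $\lambda_1\le1$ or $\lambda_1\ge\alpha$. If an algorithm solves it with $T\ge1$ products in $d$ passes, and $n\ge KT^3$, then*

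$$\gamma(\alpha)^{2d}\ge c\sqrt{n\kappa}\,/\,T^3 .$$

*Conversely, $d$ passes and $4d$ products suffice when $\gamma(\alpha)^{2d}\ge K\sqrt{n\kappa}$.*

*Proof.* Solving the task requires total variation distance at least $1/3$. Apply Proposition 6 with $k=1$, $\lambda=\alpha$, $s=\lfloor n/4\rfloor$ and $d\le r\le T$.

For the converse, let $E=\mathcal T_{2d}(2C-I)$ and $X=g^TEg'$, with independent standard Gaussian vectors $g,g'$. We can compute $X$ from the vectors $C^jg'$ and $(AB^{-1})^jg$ with $j\le d$. If $\lambda_1\le1$, then $\mathbb EX^2=\|E\|_F^2\le n\kappa$, so $|X|\le2\sqrt{n\kappa}$ with probability at least $3/4$.

If $\lambda_1\ge\alpha$, then $\|E\|_2\ge\gamma(\alpha)^{2d}/2$. Given $g$, the variable $X$ is centered Gaussian with standard deviation at least $\|E\|_2|u^Tg|$, where $u$ is a leading left singular vector of $E$. Hence $|X|\ge\|E\|_2/100$ with probability at least $3/4$. ∎

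In particular, an estimator that uses one pass and boundedly many products cannot resolve $\lambda_1$ more finely than a factor of order $(n\kappa)^{1/4}$. For spectral sums, even the number of products is polynomial in $\kappa$.

**Theorem 4.** *Consider the task of estimating $\operatorname{tr}(B^{-1}A)$ within a factor of two.*

*(i) If an algorithm solves it with $T$ products in $r$ rounds, and $n\ge KrT$, then $r^{5/2}T\ge c\sqrt\kappa$. Hence every algorithm needs $T\ge c\min\{\kappa^{1/7},\sqrt n\}$. The same bounds hold for $\log\det(I+B^{-1}A)$.*

*(ii) For $1\le L\le\kappa^{1/5}$, the task can be solved with $O(\sqrt\kappa\,L^{-3/2}\log2\kappa)$ products in $O(L\log2\kappa)$ rounds.*

*Proof.* (i) Apply Proposition 6 with $\lambda=1$, $s=JT$ and $k=48s$. The trace is at most $12s$ for $\theta=0$, and at least five times as large for $\theta=1$. The distance between the transcripts is at most $Kr^{5/2}T/\sqrt\kappa$, and it must be at least $1/3$. For the second bound, use $r\le T$. All eigenvalues are $0$ or $1$, so the log-determinant is $\log2$ times the trace.

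(ii) We combine the deflation idea of Hutch++ [15] with a filter. Let $t=\operatorname{tr}C>0$, and let $k=\lceil K_1\sqrt\kappa/L^{3/2}\rceil$ for a large constant $K_1$. If $n<2k$, read both matrices. Otherwise run Algorithm 1 with $p=k$ and the filter $f_1$. We have $\|\Lambda_2\|_2\le t/k$ and $\|\Lambda_2\|_F\le t/\sqrt k$. Proposition 2, with $\psi(x)=x^d$ and $\theta=2t/k$, gives error at most $3t/k$ for some $d=O(\log2\kappa)$.

Put $E=(I-P_B)C(I-P_B)$ and $\hat E=B^{1/2}EB^{-1/2}\succeq0$. Then

$$t=\operatorname{tr}(Q^TAQ)+\operatorname{tr}\hat E,\qquad\|\hat E\|_F^2\le3t^2/k.$$

One more pass gives the first term exactly.

For the second term, let $a=L^2/\rho\le1$ and $\varphi(b)=\big((1+a/b)/(1+ab)\big)^{1/2}$. Then $a\le b\varphi(b)^2\le1/a$. Both $1+a/b$ and $1+ab$ lie in $[1,1+L^2]$. On this interval, Chebyshev expansions of degree $O(L\log2L)$ approximate $u^{\pm1/2}$ to relative error $0.01$. So there are Laurent polynomials $f_\pm$ of that degree within relative error $0.03$ of $\varphi^{\pm1}$.

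For a standard Gaussian $g$, the variable $g^Tf_-(B)Ef_+(B)g$ has mean within $7\%$ of $\operatorname{tr}\hat E$. Its variance is at most $Ka^{-2}\|\hat E\|_F^2$. The average of $\lceil k/L\rceil$ copies thus has variance at most $K\kappa t^2/(L^3k^2)\le t^2/100$. Chebyshev's inequality finishes the proof. ∎

With a square root, $g^TS^{-T}AS^{-1}g$ has mean $t$ and variance at most $2t^2$, so $O(1)$ products suffice.

## 5. Rapidly decaying spectra

### 5.1. Motivation and background

The applications in [1] are the Karhunen–Loève expansion and the posterior covariance of a linear inverse problem. In both, the pencil discretizes a compact operator, and one wants a cost that stays bounded as the mesh is refined. In the first, $B$ is a mass matrix, which is well conditioned on quasi-uniform meshes. In the second, $B$ is a prior precision matrix, and $\kappa$ grows with the mesh. The next result shows that eigenvalue decay alone can never guarantee a bounded cost.

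### 5.2. Cost for a prescribed rate of decay

Fix $k$ and a square-summable sequence $1\ge\mu_1\ge\mu_2\ge\dots>0$. Define

$$t_\mu(\kappa)=\min\{t\ge1:\ (2/\mu_t)^t\ge\kappa\}.$$

**Theorem 5.** *Let $\kappa\ge16$, and consider pencils that satisfy (2) and $\lambda_{k+j}\le\mu_j$ for all $j\ge1$. The task is to return a subspace of dimension at most $T+k$ with $\|(I-P_B)C\|_B\le2$. The least $T$ that suffices for all $n$ is $\Theta(t_\mu(\kappa))$. With a square root, $O(1)$ products suffice. The constants depend only on $k$ and $\sum\mu_j^2$.*

*Proof.* For the lower bound, let $s$ be the least even integer allowed in Proposition 5. Take $\lambda=36/\mu_s$ and multiply $A$ by $\mu_s/9$. With probability at least $0.99$, the pencil lies in the class and its $k$ leading eigenvalues equal $4$. So $(T+k)\log(2/\mu_s)\ge c\log\kappa$. Since $\mu$ is nonincreasing, $t_\mu(\kappa)\le K(T+k)$. As $T\ge1$, this is $O(T)$.

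For the upper bound we may assume $n\ge2k$. Let $t=t_\mu(\kappa)$, and set $\lambda_i=0$ for $i>n$. Use Proposition 2 with $p=k$, $L=1$, $\theta=3/2$ and

$$\psi(x)=x^{2j+1}\prod_{i=1}^t(x-\lambda_{k+i}).$$

Then $|\psi(\lambda_{k+i})|\le\mu_i\mu_t^{2j}$ for all $i\ge1$, and $x/\psi(x)\le2^t(2/3)^{2j}$ for $x>\theta$. Hence $\eta=O(\chi\,2^t(\mu_t/2)^j)$. Since $\chi\le5\kappa^{1/4}$ and $(\mu_t/2)^t\le\min\{1/\kappa,2^{-t}\}$, some $j=2t+O(1)$ gives $\eta\le1$. The error is then below $2$, and $d=O(t)$. With a square root, take $\chi=1$ and $t=1$. ∎

For $\mu_j=j^{-a}$ with $a>1/2$, the kind of decay produced by Matérn kernels, the cost is $\Theta(\log\kappa/\log\log\kappa)$. For $\mu_j=e^{-j}$ it is $\Theta(\sqrt{\log\kappa})$. For every positive sequence it tends to infinity with $\kappa$.

## 6. Discussion and conclusions

The products $Ax$, $Bx$ and $B^{-1}x$ carry less information about the GHEP than a square root of $B$ does. For the dominant eigenmodes, the loss amounts to multiplying the dimension by $\max\{1,\sqrt\kappa/m^2\}$. One extra solve per test vector halves the exponent of $\kappa$ in the earlier bounds, and the remaining half cannot be removed cheaply.

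These are worst-case results in exact arithmetic. They do not say that a particular discretized operator is hard. They say that a mesh-independent guarantee must use more than eigenvalue decay, for example a sampler for the prior or smoothness of the eigenvectors.

For the trace, our bounds match up to logarithms when the number of rounds is polylogarithmic in $\kappa$. With unlimited rounds we have shown only that the exponent lies between $1/7$ and $1/5$, and its value remains open.

## References

1. A. K. Saibaba, J. Lee and P. K. Kitanidis. Randomized algorithms for generalized Hermitian eigenvalue problems with application to computing Karhunen–Loève expansion. *Numer. Linear Algebra Appl.* 23, 2016. arXiv:1307.6885.
2. N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Rev.* 53, 2011.
3. C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NeurIPS*, 2015.
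4. U. Villa, N. Petra and O. Ghattas. hIPPYlib: an extensible software framework for large-scale inverse problems governed by PDEs, Part I. *ACM Trans. Math. Software* 47, 2021.
5. A. K. Saibaba, J. Hart and B. van Bloemen Waanders. Randomized algorithms for generalized singular value decomposition with application to sensitivity analysis. *Numer. Linear Algebra Appl.* 28, 2021.
6. V. Druskin and L. Knizhnerman. Extended Krylov subspaces: approximation of the matrix square root and related functions. *SIAM J. Matrix Anal. Appl.* 19, 1998.
7. M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
8. A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. *FOCS*, 2023.
9. H. Zhang et al. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.
10. S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM* 71, 2024.
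11. H. Zhou and T. Suzuki. On complexity of Gaussian sampling. arXiv:2610.20492, 2026.
12. M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
13. O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
14. M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
15. R. A. Meyer, C. Musco, C. Musco and D. P. Woodruff. Hutch++: optimal stochastic trace estimation. *SOSA*, 2021.
16. K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.
17. D. von Rosen. Moments for the inverted Wishart distribution. *Scand. J. Statist.* 15, 1988.

## Appendix: Proofs for the range problem

We use two consequences of [16, Theorem II.13] for standard Gaussian matrices.

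- **(G1)** If $n'\ge16N$, the singular values of an $n'\times N$ matrix lie in $[\frac12\sqrt{n'},\frac32\sqrt{n'}]$, except with probability at most $2e^{-n'/32}$.
- **(G2)** If $k\le N$, a $k\times N$ matrix has norm at most $6\sqrt N$, except with probability at most $e^{-8}$.

### A.1. Proof of Theorem 1(ii)

*Step 1: the pencil.* Write $\gamma=\gamma(\lambda)$ and $\tau=\tau_T$. The map $x(\zeta)=(2+\zeta+\zeta^{-1})/4$ sends the unit circle onto $[0,1]$ and sends $1/\gamma$ to $\lambda$. Let $\omega$ be the image under this map of the Poisson measure at $1/\gamma$. If $f$ is a polynomial of degree at most $e$, then $\zeta^ef(x(\zeta))$ is a polynomial in $\zeta$. By subharmonicity,

$$\log|f(\lambda)|\le e\log\gamma+\int\log|f|\,d\omega. \tag{7}$$

Let $x_i\in[0,1]$ and $\omega_i$ be the $q+1$ Gauss nodes and weights of $\omega$. Let $b_j,z_j$, for $1\le j\le2T+1$, come from Proposition 3(a) with $L=T$, and put $b_0=1$. With $N=T+q+k$, set

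$$n_{i0}=\lceil\omega_in/4\rceil+320N,\qquad n_{ij}=\lceil n_{i0}|z_j|/\tau\rceil+320N\quad(j\ge1).$$

Let $(A_0,B_0)$ equal $(\lambda I,I)$ on a space $U$ of dimension $k$. Let it equal $(x_ib_jI,b_jI)$ on spaces $E_{ij}$ of dimension $n_{ij}$, all these spaces being mutually orthogonal. The total dimension is at most $k+n/2+321N(q+1)(2T+3)\le n$. Enlarge one $E_{ij}$ with $j\ge1$ to make it $n$. This pencil satisfies (2) and has $\lambda_{k+1}\le1$.

Run the algorithm on a random rotation, and let $\mathcal Y$ be the image of the returned subspace under $O^T$. For a matrix $Y$ with columns in $\mathcal Y$, write $Y_U$ for its component in $U$ and $Y_0$ for its component in $E_0=\bigoplus_iE_{i0}$. We prove two properties of $\mathcal Y$ by two separate applications of Proposition 4.

*Step 2: $E_0$ carries little of the $B$-norm.* We claim that with probability at least $0.99$, every such $Y$ satisfies

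$$Y_0^TY_0\preceq9\tau^2\,Y^TB_0Y. \tag{8}$$

By Proposition 4, the component of any $y\in\mathcal Y$ in $E_{ij}$ is $y_{ij}=G_{ij}\mathbf f_i(b_j)$. Here $G_{ij}$ is a standard Gaussian $n_{ij}\times N$ matrix, and $\mathbf f_i$ is a vector of Laurent polynomials of degree at most $T$. There are at most $2N^2$ matrices $G_{ij}$, so (G1) holds for all of them with probability at least $0.99$. Proposition 3(a) and Cauchy–Schwarz then give

$$\|y_{i0}\|_2^2\le\tfrac94n_{i0}\|\mathbf f_i(1)\|_2^2\le\tfrac94n_{i0}\,\tau\sum_{j\ge1}|z_j|b_j\|\mathbf f_i(b_j)\|_2^2\le9\tau^2\sum_{j\ge1}b_j\|y_{ij}\|_2^2 .$$

Summing over $i$ proves (8).

*Step 3: separating $U$ from $E_0$ takes products with $A$.* Let $e=\min\{q,kd\}$. We claim that with probability at least $0.99$, every such $Y$ with $k$ columns satisfies

$$(\det Y_U)^2\le\gamma^{2e}\big(K(q+k)/n\big)^k\det(Y_0^TY_0). \tag{9}$$

Put $H=U\oplus E_0$ and write $O=O'(O_H\oplus I)$, with independent Haar matrices $O'$ on $\mathbb R^n$ and $O_H$ on $H$. Condition on $O'$. Since $B_0=I$ on $H$, the matrix $B$ is now known. A product with $A$ amounts to one product with a random rotation of $A_0|_H$. Apply Proposition 4 inside $H$, with $N'=2q+k$ submitted vectors. It gives

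$$Y_U=G_UP(\lambda),\qquad Y_{i0}=G_iP(x_i),$$

where $G_U$ and $G_i$ are standard Gaussian with $N'$ columns. The $N'\times k$ polynomial matrix $P$ has degree at most $\min\{q,d\}$.

We show that $f(x)=\det(G_UP(x))$ has degree at most $e$. The bound $kd$ is clear. For the bound $q$, let the columns of $X(x)$ represent the $q$ replies. Each is $x$ times a combination of constant vectors and earlier replies. Thus $X=x(F+XS)$ for constant matrices $F$ and $S$, with $S$ strictly upper triangular. Consequently $P=P_0+xF(I-xS)^{-1}P_1$ for constant $P_0,P_1$. Since $\det(I-xS)=1$,

$$f(x)=\det\begin{pmatrix}I-xS&P_1\\-xG_UF&G_UP_0\end{pmatrix}.$$

Only the first $q$ columns depend on $x$, and they are affine in $x$. So $\deg f\le q$.

Next, $f^2\le\|G_U\|_2^{2k}\det(P^TP)$ on $[0,1]$. By (7), the concavity of $\log\det$, and the exactness of Gauss quadrature,

$$f(\lambda)^2\le\gamma^{2e}\|G_U\|_2^{2k}\det\Big(\sum_i\omega_iP(x_i)^TP(x_i)\Big).$$

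By (G1) and (G2), with probability at least $0.99$ we have $\|G_U\|_2^2\le36N'$ and $G_i^TG_i\succeq(\omega_in/16)I$ for all $i$. This proves (9).

*Step 4: conclusion.* With positive probability, (3), (8) and (9) all hold. Let $P_B$ now denote the $B_0$-orthogonal projector onto $\mathcal Y$. By (3), $\|(I-P_B)u\|_{B_0}\le\alpha/\lambda$ for every unit vector $u\in U$. Let $Y$ be $P_B$ applied to an orthonormal basis of $U$. Then

$$Y_U=Y^TB_0Y\succeq(1-\alpha^2/\lambda^2)I.$$

Substituting (8) into (9) gives

$$(1-\alpha^2/\lambda^2)^k\le\gamma^{2e}\big(K(q+k)\tau^2/n\big)^k .$$

Since $n/\tau^2\ge c\,n_{\rm eff}(T)$, the result follows. ∎

### A.2. Proof of Proposition 5

We may assume $n=k+s$. For larger $n$, pad the pencil and reveal the padding. Projecting the returned subspace off the padding does not increase the error.

*Step 1: the pencil.* Let $W_A,W_B$ be independent copies of $G^TG/(16s)$, where $G$ is a standard Gaussian $16s\times s$ matrix. Put $\delta=\sqrt\rho/2\ge1$ and $D=\operatorname{diag}(\delta I_{s/2},\delta^{-1}I_{s/2})$. Take a random rotation of

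$$A_0=\lambda I_k\oplus DW_AD,\qquad B_0=I_k\oplus DW_BD.$$

By (G1), the spectra of $W_A$ and $W_B$ lie in $[\frac14,\frac94]$ with probability at least $0.99$. This proves (a).

Apply Proposition 4 with $N=2T+k$. The resulting process sees $W_A$ and $W_B$ only through adaptive products with $W_A$, $W_B$ and $W_B^{-1}$.

*Step 2: each new reply has a large fresh component.* Let $W$ be $W_A$ or $W_B$. Let $V$ be the span of the arguments of past products with $W$ and the replies to past products with $W^{-1}$. Then $W$ is known on $V$. Let $S=W_{22}-W_{21}W_{11}^{-1}W_{12}$ be the Schur complement for the splitting $V\oplus V^\perp$.

We claim that, given the past, $16sS$ is a standard Wishart matrix on $V^\perp$, with degrees of freedom within $\dim V$ of $16s$. The proof is by induction.

Subtracting an element of $V$ or $WV$ reduces the next product to $Wx$ or $W^{-1}x$ with $x\in V^\perp$. The reply is then equivalent to $Sx$ or $S^{-1}x$, and

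$$Wx-Sx\in WV,\qquad W^{-1}x-S^{-1}x\in V. \tag{10}$$

If $x\ne0$, scale and rotate so that $x=e_1$. Given $Se_1$, the Schur complement of $S$ along $e_1$ is Wishart with one fewer degree of freedom, by Bartlett's decomposition.

The vector $S^{-1}e_1$ equals $(1,-\beta)/\sigma$, where $\beta=S_{22}^{-1}S_{21}$ and $\sigma=S_{11}-\beta^TS_{22}\beta$. Parametrizing $S$ by $(\sigma,\beta,S_{22})$ has Jacobian $\det S_{22}$, and

$$\det S=\sigma\det S_{22},\qquad\operatorname{tr}S=\sigma+\operatorname{tr}\big((I+\beta\beta^T)S_{22}\big).$$

So, given $S^{-1}e_1$, the matrix $16sS_{22}$ is Wishart with one more degree of freedom and scale $(I+\beta\beta^T)^{-1}$. The orthogonal projection from $e_1^\perp$ to $(1,-\beta)^\perp$ has this same Gram matrix. It pulls the new Schur complement back to $S_{22}$, because $e_1^\perp$ is $S$-orthogonal to $(1,-\beta)$. Hence $16s$ times the new Schur complement is standard Wishart, and the claim follows.

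Except with probability $Ke^{-cs}$, we have $\|S\|_2\le4$ and $\|S_{21}\|_2\ge c$. The components of $Se_1$ and $S^{-1}e_1$ orthogonal to $e_1$ then have length at least $c/16$. Their directions are uniform, by orthogonal invariance. Let $\mathcal F$ be any subspace determined by the past, of dimension at least $s/4$, and orthogonal to $V$, $WV$ and $x$. Let $\Pi_{\mathcal F}$ be its orthogonal projector. By (10) and concentration on the sphere,

$$\|\Pi_{\mathcal F}\,\xi\|_2\ge c\quad\text{for }\xi=W^{\pm1}x,\ \|x\|_2=1, \tag{11}$$

except with probability $Ke^{-cs}$. The same bound holds, along with $\|\xi\|_2\le4$, when $\xi$ is a fresh standard Gaussian vector divided by $\sqrt s$.

*Step 3: a potential.* Write vectors as $z=(h(z),\bar z)\in\mathbb R^k\oplus\mathbb R^s$, and let $Z$ be the span of the list. We show inductively that $z\mapsto\bar z$ is injective on $Z$. This lets us define $k\times s$ matrices $X_\pm$ by

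$$X_\pm D^{\pm1}\bar z=h(z)\quad(z\in Z),\qquad X_\pm=0\ \text{ on }(D^{\pm1}\bar Z)^\perp .$$

Put

$$\Gamma=\epsilon^2I+X_+X_+^T+X_-X_-^T,\qquad\epsilon=\sqrt{N/s}\,/\delta .$$

Consider the next listed vector $y$. Reducing an argument as in step 2 changes its reply only by an element of $Z$. If the reduced argument has $\bar z=0$, then $z=0$ by injectivity, and $Z$ does not change. Otherwise, after scaling, $y$ has one of the following forms, with $x\in V^\perp$ a unit vector.

| Source of $y$ | $\bar y$ | $h(y)$ |
|---|---|---|
| product with $A$ | $DW_Ax$ | $\lambda X_+x$ |
| product with $B$ | $DW_Bx$ | $X_+x$ |
| product with $B^{-1}$ | $D^{-1}W_B^{-1}x$ | $X_-x$ |
| Gaussian vector $g$ | $\bar g/\sqrt s$ | $h(g)/\sqrt s$ |

Fix a sign and put $w=D^{\pm1}\bar y$. Then $w=D^j\xi$, with $\xi$ as in (11). Here $j\in\{0,\pm2\}$ in the first three rows and $j=\pm1$ in the last. Let $w^\perp$ be the component of $w$ orthogonal to $D^{\pm1}\bar Z$.

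Let $\mathcal F$ consist of the vectors in the top eigenspace of $D^j$ that are orthogonal to $D^{\pm1}\bar Z$ and, for a product, to $V$, $WV$ and $x$. Its dimension is at least $s/2-4N-1\ge s/4$. Therefore (11) gives

$$\|w^\perp\|_2\ge\|\Pi_{\mathcal F}w\|_2\ge c\,\delta^{|j|},\qquad\|w\|_2\le4\delta^{|j|}.$$

Since $s\ge K(T+k)$, with probability at least $0.9$ these bounds hold at every step and for both signs, together with the spectral bounds of step 1. By (G2) we may include the bound $\|h(g_i)\|_2\le6\sqrt N$ for all $i$. We work on this event. In particular $w^\perp\ne0$, so injectivity persists.

Appending $y$ adds $aa^T$ to $X_\pm X_\pm^T$, where

$$a=\big(h(y)-X_\pm w\big)/\|w^\perp\|_2 .$$

In each row of the table, $a=[\epsilon I,\ X_+,\ X_-]\,v$ for some $v$ with $\|v\|_2\le K\lambda$. Hence $a^T\Gamma^{-1}a\le K\lambda^2$, and the two updates multiply $\det\Gamma$ by at most $(K\lambda)^4$. The list has at most $2N$ vectors, so at the end

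$$\det\Gamma\le\epsilon^{2k}(K\lambda)^{8N}. \tag{12}$$

*Step 4: conclusion.* With positive probability the algorithm also succeeds. For a unit vector $u\in\mathbb R^k$, let $y\in Z$ be the $B_0$-orthogonal projection of $(u,0)$ onto the returned subspace, rotated back by $O^T$. Then $u^Th(y)=\|y\|_{B_0}^2\ge3/4$, and $\|D\bar y\|_2\le2\|y\|_{B_0}\le2$. So $\|X_+^Tu\|_2\ge3/8$ for every such $u$, and $\det\Gamma\ge(3/8)^{2k}$.

We have $\epsilon^{-2}=\rho s/(4N)$. Comparing with (12), and using $k\log(N/k)\le N$, gives $k\log(\rho s/k)\le KN\log\lambda$. This proves (b). ∎

### A.3. Returning exactly $k$ vectors

One more pass after Algorithm 1 yields $Q^TAB^{-1}AQ$. Its eigenvectors give the Ritz vectors of $M^2$ on the range of $P$, in the notation of Proposition 2. Keep the leading $k$. If $\lambda_{k+1}=0$, their span contains the range of $M$. Otherwise scale so that $\lambda_{k+1}=1$, take $\theta=\beta>1$, and suppose $\|(I-P)M_1\|_2\le\eta\le1$.

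Let $Z$ hold the discarded Ritz vectors. Then $M^2Z=Z\Theta+E$, where $\Theta=Z^TM^2Z$ has norm at most $1$ by interlacing. The residual $E=(I-P)M\cdot MZ$ has norm at most $\beta+1$. The matrix $X=M_1Z$ satisfies

$$M_1^2X-X\Theta=M_1(I-P)E.$$

Since $\|M_1^2X\|_2\ge\beta^2\|X\|_2$, we get $\|X\|_2\le\eta/(\beta-1)$. Every unit vector $z$ orthogonal to the kept Ritz vectors therefore satisfies

$$\|Mz\|_2^2\le\beta^2+(\eta+\|X\|_2)^2\le\beta^2+\eta^2\beta^2/(\beta-1)^2 .$$

So truncation costs one pass and a factor in $\eta$ that depends only on $\beta$. Neither affects Theorem 1(iii). ∎
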